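# THE SHARP EPI-DISTANCE MODULUS FOR TIME-DEPENDENT CONVEX GRADIENT FLOWS

Claude

*Autonomous unpublished manuscript*

ABSTRACT. Let $\omega$ be a concave modulus of continuity. Consider the families $(f_t)$ of proper lower semicontinuous convex functions on an infinite-dimensional Hilbert space whose $\rho$-epi-distances are at most $\sqrt{1+\rho}\,\omega(|t-s|)$. We show that the problem $u'+\partial f_t(u)\ni0$, $u(0)\in\operatorname{dom}f_0$, understood as a variational inequality, is well posed for all such families if and only if $\int_0^1\omega(r)r^{-3/2}dr<\infty$. The same integral gives, up to constants, the exact modulus of stability of the solutions.

## 1. PRELIMINARIES

Parabolic problems with moving obstacles, diffusions in moving domains and Moreau's sweeping process can all be written as

$$u'(t)+\partial f_t(u(t))\ni0,\qquad u(0)=x_0,\tag{1.1}$$

where the $f_t$ are convex functions whose domains vary with time. The basic question about (1.1) is how regular the map $t\mapsto f_t$ has to be.

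The classical answers are those of Kenmochi [8], Attouch and Damlamian [2], Yamada [14] and, for indicator functions, Moreau [10]. They all require a motion of bounded variation, and hypotheses of this type remain in use [1]. Attouch and Wets [3, Remark 2.2] recognized Kenmochi's hypothesis as a form of absolute continuity for their epi-distance. This suggests two questions. Which moduli of continuity for the epi-distance make (1.1) well posed? How does the solution then respond to a perturbation measured in that distance?

Some rough motions have been studied before. Continuously moving sets can be handled under interiority conditions [9, 6, 12], but the usual constraints in $L^2$ have no interior points. For translations $f_t=\varphi(\cdot+w(t))$, problem (1.1) is an autonomous inclusion with forcing term $w'$. Working in a Hilbert triple, Savaré [13] admits forcing terms in the Besov space $B^{-1/2}_{2,1}$ by pairing them with the $B^{1/2}_{2,\infty}$ regularity of the solutions. This is the closest precedent that we know, and we do not claim that solvability is new for translations.

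In this paper we answer both questions. For a concave modulus $\omega$, consider the condition

$$\operatorname{haus}_\rho(f_s,f_t)\le\sqrt{1+\rho}\;\omega(|t-s|)\qquad\text{for all }\rho\ge0\text{ and all }s,t,\tag{1.2}$$

and set

$$\Omega(h):=\int_0^h\frac{\omega(r)}{r^{3/2}}\,dr .$$

If $\Omega(1)<\infty$ and $x_0\in\operatorname{dom}f_0$, then (1.1) has a unique solution in the sense of Definition 1.1, and the implicit scheme with uniform steps converges to it. No interiority, compactness or coercivity is assumed. If two families satisfy (1.2) and are within $\sqrt{1+\rho}\,\omega(h)$ of each other, then solutions with the same initial point are within $C\Omega(h)$.

In infinite dimensions this bound is attained, up to a constant, for every $\omega$ and every $h\le1$. If $\Omega(1)=\infty$, there is a translating convex set for which no solution exists and the scheme tends to infinity at every positive time.

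The proof uses the duality that appears in [13], but there is no forcing term to which it could be applied. Instead we move each test point along a binary tree of times and sum as in Young's construction of the Stieltjes integral [15]. This yields a self-improving bound on the mean quadratic variation of the scheme. The condition $\Omega(1)<\infty$ is also known from a different question, maximal regularity for linear forms with a fixed domain, where Haak and Ouhabaz [7] proved it sufficient.

In §2 we introduce a weakened form of the Kenmochi conditions, which is implied by (1.2). §3 contains the estimates for the implicit scheme, and §4 the existence and stability theorems. The construction that shows these results to be sharp is in §5.

Throughout, $H$ is a real Hilbert space. A *system* is a family $(f_t)_{0\le t\le T}$ of proper lower semicontinuous convex functions on $H$, and

$$W_t(x):=1+\|x\|^2+|f_t(x)|.$$

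The space $H\times\mathbb R$ carries the maximum norm. As in [3], $\operatorname{haus}_\rho(f,g)$ is the least $d$ such that every point of norm at most $\rho$ in either epigraph is at distance at most $d$ from the other epigraph. The indicator function of a set $Z$ is $\iota_Z$. A *modulus* is a continuous, concave, nondecreasing function $\omega$ on $[0,\infty)$ with $\omega(0)=0$. In particular $\omega(r)/r$ is nonincreasing.

The *implicit scheme* with step $\lambda$ and nodes $t_k=k\lambda$ is

$$y_0=x_0,\qquad y_{k-1}-y_k\in\lambda\,\partial f_{t_k}(y_k).\tag{1.3}$$

For $\lambda=T/n$, we write $u_n$ for the function equal to $y_k$ on $[t_k,t_{k+1})$.

Solutions cannot be absolutely continuous in general, as $f_t=\iota_{\{w(t)\}}$ shows. We therefore use a variant of Bénilan's integral inequalities [4].

**Definition 1.1.** Let $u:[0,T]\to H$ be continuous, with $u(0)=x_0$ and $t\mapsto f_t(u(t))$ integrable. It is a *strong solution* if it is absolutely continuous and satisfies (1.1) almost everywhere. It is a *solution* if, for all small $h>0$, there are $\varepsilon_h\ge0$ and $r_h\in L^1(0,T-h)$ such that $\varepsilon_h+\|r_h\|_1\to0$ as $h\downarrow0$ and, for almost every $t\in(0,T-h)$,

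$$\frac{\|u(t+h)-x\|^2-\|u(t)-x\|^2}{2h}+f_t(u(t))\le f_t(x)+\varepsilon_hW_t(x)+r_h(t)\quad\forall x\in\operatorname{dom}f_t .\tag{1.4}$$

**Proposition 1.2.** *For any system:*

(i) *if each of $u,v$ is a solution or a strong solution, with any initial points, then $\|u(t)-v(t)\|$ is nonincreasing;*

(ii) *an absolutely continuous solution is a strong solution.*

*Proof.* Write $\Delta u(t)=u(t+h)-u(t)$. The quotient in (1.4) equals $h^{-1}\langle\Delta u,u-x\rangle+(2h)^{-1}\|\Delta u\|^2$. For $0\le a<b<T$ we have

$$\lim_{h\downarrow0}\frac1h\int_a^b\|\Delta u\|^2dt=0,\qquad\limsup_{h\downarrow0}\int_a^b\Big[\frac1h\langle\Delta u,u-v\rangle+f_t(u)-f_t(v)\Big]dt\le0 .$$

For a solution, this follows by taking $x=u(t)$ and $x=v(t)$ in (1.4). For a strong solution, it follows from the convergence of $\Delta u/h$ to $u'$ in $L^1$. The same holds with $u$ and $v$ interchanged. Hence $z=u-v$ satisfies

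$$\|z(b)\|^2-\|z(a)\|^2=\lim_{h\downarrow0}\frac1h\int_a^b\big(2\langle\Delta z,z\rangle+\|\Delta z\|^2\big)dt\le0 .$$

For (ii), pass to the limit in (1.4) along a sequence for which $r_h\to0$ almost everywhere. $\square$

## 2. THE WEAK KENMOCHI CONDITIONS

It is useful to separate the horizontal and vertical displacements of the epigraphs. Let $\omega,\sigma$ be moduli with

$$\Omega(1)<\infty,\qquad\int_0^1\frac{\sigma(r)}r\,dr<\infty .$$

Let $\mu\in L^2(\mathbb R)$ and $\nu\in L^1(\mathbb R)$ be nonnegative. For $s\le t$ put

$$\delta(s,t)=\omega(t-s)+\int_s^t\mu,\qquad\eta(s,t)=\sigma(t-s)+\int_s^t\nu .$$

**Definition 2.1.** A system satisfies the *weak Kenmochi conditions* with data $(\omega,\sigma,\mu,\nu)$ if, for all $s\le t$ and $x\in\operatorname{dom}f_s$, there is $\tilde x$ with

$$\|\tilde x-x\|\le\delta(s,t)\,W_s(x)^{1/2},\qquad f_t(\tilde x)\le f_s(x)+\eta(s,t)\,W_s(x).\tag{2.1}$$

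We call $\tilde x$ a *transfer* of $x$ from $s$ to $t$.

The case $\omega=\sigma=0$ is a condition of the classical type. Only forward transfers are required, so the epigraphs may expand arbitrarily. We set $f_t=f_0$ for $t<0$ and $f_t=f_T$ for $t>T$, which preserves (2.1).

The link with the epi-distance is the following form of [3, Theorem 2.1(a)].

**Lemma 2.2.** *Let $d>0$ and suppose that $\operatorname{haus}_\rho(f,g)\le d\sqrt{1+\rho}$ for all $\rho$. Let $x\in\operatorname{dom}f$ and $W=1+\|x\|^2+|f(x)|$. Then there is $\tilde x$ with $\|\tilde x-x\|\le2dW^{1/2}$ and $g(\tilde x)\le f(x)+2dW$.*

*Proof.* Take $\rho=\max[\|x\|,|f(x)|]$. Since $1+\rho\le2W$, the distance from $(x,f(x))$ to $\operatorname{epi}g$ is less than $2dW^{1/2}\le 2dW$. $\square$

All our estimates are expressed through

$$A(h):=\Omega(h)+\Big(\int_0^h\frac{\sigma(r)}r\,dr\Big)^{1/2}+\sup_{s\in\mathbb R}\Big(\int_s^{s+h}(1+\mu^2+\nu)\Big)^{1/2}.$$

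This function is nondecreasing and tends to $0$ with $h$. By concavity of the moduli and the Cauchy–Schwarz inequality, for $0\le t-s\le h$,

$$h\le A(h)^2,\quad A(2h)\le\sqrt2A(h),\quad\delta(s,t)\le\sqrt h\,A(h),\quad\eta(s,t)\le A(h)^2 .\tag{2.2}$$

**Lemma 2.3.** *Under the weak Kenmochi conditions:*

(i) *there is $c\ge0$ such that $f_t(x)\ge-c(1+\|x\|^2)$ for all $t$ and $x$;*

(ii) *if $s_i\le t$, $s_i\to t$ and $x_i\to x$, then $f_t(x)\le\liminf f_{s_i}(x_i)$;*

(iii) *for continuous $u$, the function $t\mapsto f_t(u(t))$ is Borel.*

*Proof.* Divide $[0,T]$ into finitely many intervals on which $\eta\le1/2$. At their right endpoints the functions $f_t$ are minorized by $-c'(1+\|\cdot\|)$ for some $c'$. If $f_s(x)<0$, transfer $x$ to the next right endpoint. With $W=W_s(x)$ this gives

$$W-1-\|x\|^2=-f_s(x)\le c'\big(1+\|x\|+\delta(0,T)W^{1/2}\big)+W/2 .$$

Hence $W$ is at most a constant times $1+\|x\|^2$, which proves (i).

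In (ii) we may assume that $f_{s_i}(x_i)$ is bounded above. By (i), $W_{s_i}(x_i)$ is then bounded. The transfers of the $x_i$ to $t$ therefore converge to $x$, and the lower semicontinuity of $f_t$ applies.

By (ii), each set $\{t:f_t(u(t))>a\}$ contains a left neighborhood of each of its points. It is thus a countable union of intervals, which gives (iii). $\square$

From now on, $C$ denotes constants that depend only on $T$, on the data and on $c$. We shall use the equivalent weight

$$V_t(x):=f_t(x)+(2c+1)(1+\|x\|^2),\qquad W_t\le V_t\le(2c+1)W_t .$$

A transfer satisfies $\|\tilde x\|^2\le\|x\|^2+(2\delta+\delta^2)W_s(x)$. Hence, for $t-s\le1$,

$$V_t(\tilde x)\le V_s(x)\exp\big(C[\delta(s,t)+\eta(s,t)]\big).\tag{2.3}$$

## 3. ESTIMATES FOR THE IMPLICIT SCHEME

In this section the weak Kenmochi conditions hold and $x_0\in\operatorname{dom}f_0$. We stop the scheme (1.3) at a node $\tau=N\lambda\le T$, and set $y_k=y_0$ for $k<0$ and $y_k=y_N$ for $k>N$. Let $\lambda_k=\lambda$ for $1\le k\le N$, and $\lambda_k=0$ otherwise. For $k\le N$ put

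$$e_k=f_{t_k}(y_k),\qquad\theta_k=V_{t_k}(y_k).$$

Let $u,e,\theta$ be the step functions equal to $y_k,e_k,\theta_k$ on $[t_k,t_{k+1})$.

Given a lag $h=j\lambda\le1$ and $t\in[t_k,t_{k+1})$, define

$$\Delta u(t)=u(t+h)-u(t),\qquad\ell(t)=\sum_{i=1}^j\lambda_{k+i},\qquad\bar e(t)=\sum_{i=1}^j\lambda_{k+i}e_{k+i},$$

where terms with $\lambda_{k+i}=0$ are omitted. These three functions vanish outside $[-h,\tau)$. The mean quadratic variation of the scheme is

$$Q(h):=\max_{1\le i\le j}\ \frac1{i\lambda}\int_{\mathbb R}\|u(t+i\lambda)-u(t)\|^2dt<\infty .$$

The first lemma is the main step.

**Lemma 3.1.** *There is a step function $G$ with $\int_{\mathbb R}G^2\le hQ(h)$ such that, for all $t$ and all $x\in\operatorname{dom}f_t$,*

$$\|u(t+h)-x\|^2-\|u(t)-x\|^2\le2\ell(t)f_t(x)-2\bar e(t)+ChA(h)^2V_t(x)+\tfrac14G(t)^2 .\tag{3.1}$$

*Proof.* Let $t\in[t_k,t_{k+1})$, and write $A=A(h)$ and $V=V_t(x)$. For $0\le i<j$ set $s_i=t_{k+1+i}\in(t,t+h]$. For $i\ge1$, let $2^{m(i)}$ be the largest power of $2$ dividing $i$, and put

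$$i^-=i-2^{m(i)},\qquad i^+=\min[i+2^{m(i)},j].$$

Let $p_0$ be a transfer of $x$ from $t$ to $s_0$. Recursively, let $p_i$ be a transfer of $p_{i^-}$ from $s_{i^-}$ to $s_i$.

Write $\rho_m=2^m\lambda$, where $m\ge0$ and $\rho_m<h$. Comparison with the integrals over $[\rho_m/2,\rho_m]$ gives

$$\sum_m\frac{\omega(\rho_m)}{\sqrt{\rho_m}}\le2\Omega(h),\qquad\sum_m\sigma(\rho_m)\le2\int_0^h\frac{\sigma(r)}r\,dr .$$

Each $p_i$ is reached from $x$ by transfers over nonoverlapping subintervals of $[t,t+h]$. Apart from the first one, these intervals have distinct lengths $\rho_m$. Along such a chain the $\delta$'s therefore sum to at most $C\sqrt hA$, and the $\eta$'s to at most $CA^2$. By (2.3) and (2.1),

$$V_{s_i}(p_i)\le CV,\qquad f_{s_i}(p_i)\le f_t(x)+CA^2V .$$

For $l=k+1+i$, relation (1.3) yields

$$\|y_l-x\|^2-\|y_{l-1}-x\|^2\le2\langle y_l-y_{l-1},y_l-x\rangle\le2\lambda_l\big(f_{s_i}(p_i)-e_l\big)+2\langle y_l-y_{l-1},p_i-x\rangle .$$

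This is trivial when $\lambda_l=0$. After summing over $i$, it remains to bound

$$\Sigma:=\sum_{i=0}^{j-1}\langle y_{k+i+1}-y_{k+i},\,p_i-x\rangle .$$

The increment $p_i-p_{i^-}$ occurs in the chain leading to $p_r$ exactly when $i\le r<i^+$. Hence

$$\Sigma=\langle y_{k+j}-y_k,\,p_0-x\rangle+\sum_{i=1}^{j-1}\langle y_{k+i^+}-y_{k+i},\,p_i-p_{i^-}\rangle .$$

Put

$$G_{-1}(t)=\|y_{k+j}-y_k\|,\qquad G_m(t)=\Big(\sum_{m(i)=m}\|y_{k+i^+}-y_{k+i}\|^2\Big)^{1/2}.$$

For fixed $m$, the intervals $[i,i^+]\subset[0,j]$ do not overlap and do not depend on $t$. Thus $\int G_m^2\le hQ(h)$ for every $m\ge-1$.

For fixed $m\ge0$, the intervals $[s_{i^-},s_i]$ do not overlap either, and there are at most $h/\rho_m$ of them. Therefore

$$\Big(\sum_{m(i)=m}\delta(s_{i^-},s_i)^2\Big)^{1/2}\le\sqrt h\,b_m,\qquad b_m:=\frac{\omega(\rho_m)}{\sqrt{\rho_m}}+\sqrt{\frac{\rho_m}h}\,A .$$

With $b_{-1}:=A$ we have $B:=\sum_{m\ge-1}b_m\le7A$. Let $G=B^{-1}\sum b_mG_m$. By convexity, $\int G^2\le hQ(h)$. The Cauchy–Schwarz inequality, applied at each level $m$, gives

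$$2|\Sigma|\le C(hV)^{1/2}A\,G(t)\le ChA^2V+\tfrac14G(t)^2 .\qquad\square$$

We shall also apply (3.1) to points that are only close to $\operatorname{dom}f_t$. Let $\varepsilon\ge A(h)$. Suppose that a point $p\in H$ and numbers $e',\theta'$ are such that some $x$ satisfies

$$\|x-p\|^2\le Ch\varepsilon^2\theta',\qquad f_t(x)\le e'+C\varepsilon^2\theta',\qquad V_t(x)\le C\theta' .\tag{3.2}$$

The left side of (3.1) is at least $\frac12\|\Delta u\|^2+2\langle\Delta u,u-p\rangle-2\|x-p\|^2$. Hence, at time $t$,

$$\tfrac12\|\Delta u\|^2+2\langle\Delta u,u-p\rangle\le2\ell e'-2\bar e+Ch\varepsilon^2\theta'+\tfrac14G^2 .\tag{3.3}$$

For $t<\tau$, the triple $(u(t),e(t),\theta(t))$ satisfies (3.2). Indeed, by (2.2) and (2.3), one can take for $x$ a transfer of $y_k$ from $t_k$ to $t$.

The energy terms nearly cancel after integration. Suppose that $|e_0|\le L$ and $e_k\ge-L$ for all $k$. Let $\ell'$ be any measurable function on $[-h,\tau)$ with $0\le\ell'\le h$ and $\int\ell'=h\tau$; the function $\ell$ is one such. Then

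$$\int_{-h}^\tau(\ell'e-\bar e)\,dt\le4Lh^2 .\tag{3.4}$$

To see this, note that $e+L\ge0$ gives $\int\ell'e\le h\int e+Lh^2$. Moreover,

$$\int_{-h}^\tau e=he_0+\lambda(e_0-e_N)+\lambda\sum_{k=1}^Ne_k,\qquad\int_{-h}^\tau\bar e=h\lambda\sum_{k=1}^Ne_k .$$

**Lemma 3.2.** *There is $\lambda_0\in(0,1/8]$, with the same dependence as $C$, such that for $\lambda\le\lambda_0$*

$$M:=\theta_0+\max_k\|y_k\|^2+\lambda\sum_{k=1}^N\theta_k\le C\theta_0,\qquad Q(h)\le CA(h)^2\theta_0 .$$

*If $h=j\lambda\le1/2$ and $0\le k\le N-j$, then also $\|y_{k+j}-y_k\|^2\le CA(h)^2\theta_0$.*

*Proof.* Integrate (3.3) with $p=u(t)$ over $[-h,\tau)$, and use (3.4) with $L=CM$. Since $h\le A(h)^2$, we obtain

$$\frac1{2h}\int\|\Delta u\|^2dt\le CA(h)^2M+\tfrac14Q(h).$$

The same holds for every smaller lag, and the right side is nondecreasing in $h$. Taking the maximum over lags gives

$$Q(h)\le CA(h)^2M .\tag{3.5}$$

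Now suppose that $\tau\le1/2$, and take $h=2\tau$. For $t\in[-\tau,0)$ we have $u(t)=y_0$ and $u(t+h)=y_N$. Put $x=y_0$ in (3.1) and average over these $t$:

$$\|y_N-y_0\|^2+2\lambda\sum_{k=1}^Ne_k\le C\theta_0+\tfrac12Q(2\tau).$$

Since $\theta_k\le e_k+CM$, it follows from (3.5) and (2.2) that

$$\|y_N\|^2+\lambda\sum_{k=1}^N\theta_k\le C\theta_0+CA(\tau)^2M .$$

This also applies to the scheme stopped at any earlier node. Thus $M\le C\theta_0+CA(\tau)^2M$. There is consequently $\tau_0\in(0,1/2]$ such that $M\le C\theta_0$ whenever $\tau\le\tau_0$.

Let $\lambda\le\lambda_0:=\tau_0/4$. If $\tau>\tau_0$, some node in $[\tau_0/2,\tau_0]$ has $\theta_k\le C\theta_0/\tau_0$, and we restart the argument from that node. After at most $2T/\tau_0+1$ repetitions we obtain $M\le C\theta_0$ in general. The bound on $Q$ follows from (3.5).

For the last assertion, apply the bound on $Q$ to the scheme stopped at $t_k$ with lag $h$, and to the scheme stopped at $t_{k+j}$ with lag $2h$. This gives

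$$\int_{t_k-h}^{t_k}\big(\|y_k-u(t)\|^2+\|y_{k+j}-u(t)\|^2\big)dt\le ChA(h)^2\theta_0 ,$$

and the triangle inequality completes the proof. $\square$

We next compare two schemes. Call two systems $f^1,f^2$ *$d$-close* if, for all $t$, all $a,b\in\{1,2\}$ and all $x\in\operatorname{dom}f^b_t$, there is $\tilde x$ with

$$\|\tilde x-x\|\le d\,W^b_t(x)^{1/2},\qquad f^a_t(\tilde x)\le f^b_t(x)+d\,W^b_t(x).$$

When two systems are involved, $c$ is chosen to serve for both. For initial points $x^1,x^2$ we write $\Theta=W^1_0(x^1)+W^2_0(x^2)$.

**Lemma 3.3.** *Let $f^1,f^2$ satisfy the weak Kenmochi conditions with the same data and be $d$-close, with $d\le1$. Let $u^1,u^2$ be their schemes, with steps $\lambda^1,\lambda^2\le\lambda_0$ and initial points $x^a\in\operatorname{dom}f^a_0$. If $h\le1$ and $\tau\le T$ are multiples of both steps, then*

$$\|u^1(\tau)-u^2(\tau)\|^2\le\|x^1-x^2\|^2+C\big(A(h)^2+d^2/h\big)\Theta .$$

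*Proof.* Stop both schemes at $\tau$. Put $\varepsilon^2=A(h)^2+d^2/h$, and note that $d\le\varepsilon^2$.

For $a,b\in\{1,2\}$ and $t<\tau$, the triple $(u^b(t),e^b(t),\theta^b(t))$ satisfies (3.2) relative to $f^a_t$. To see this, first transfer $u^b(t)$ to time $t$ within the system $f^b$, and then use $d$-closeness. Thus (3.3) provides four inequalities:

$$\tfrac12\|\Delta u^a\|^2+2\langle\Delta u^a,u^a-u^b\rangle\le2\ell^ae^b-2\bar e^{\,a}+Ch\varepsilon^2\theta^b+\tfrac14(G^a)^2 .$$

Add them, with weight $1$ when $a\ne b$ and weight $3$ when $a=b$. With $z=u^1-u^2$, the left side becomes

$$2\|\Delta u^1\|^2+2\|\Delta u^2\|^2+2\langle\Delta z,z\rangle\ \ge\ \|z(t+h)\|^2-\|z(t)\|^2 .$$

The integral of the last expression over $[-h,\tau)$ is $h(\|z(\tau)\|^2-\|z(0)\|^2)$.

On the right side, the weights are symmetric in $a,b$. The energy terms therefore regroup into positive multiples of $\ell^ae^b-\bar e^{\,b}$, whose integrals are at most $Ch^2\Theta$ by (3.4) and Lemma 3.2. By the same lemma, the remaining terms have integral at most $Ch\varepsilon^2\Theta$. Division by $h$ gives the result. $\square$

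## 4. EXISTENCE AND QUANTITATIVE STABILITY

**Theorem 4.1.** *Suppose that a system satisfies the weak Kenmochi conditions and that $x_0\in\operatorname{dom}f_0$. Then (1.1) has a unique solution $u$, and for $T/n\le\lambda_0$*

$$\sup_t\|u(t)-u_n(t)\|\le C\,A(T/n)\,W_0(x_0)^{1/2}.$$

*Moreover, for $0<h\le\min[1,T]$,*

$$\sup_t\|u(t)\|^2+\int_0^T|f_t(u(t))|\,dt\le CW_0(x_0),\qquad\int_0^{T-h}\|u(t+h)-u(t)\|^2dt\le ChA(h)^2W_0(x_0).$$

*Proof.* Uniqueness follows from Proposition 1.2.

Apply Lemma 3.3 to $u_n$ and $u_{nn'}$, with $d=0$ and $h=T/n$. At the nodes of $u_n$, their distance is at most $CA(T/n)W_0(x_0)^{1/2}$. The last assertion of Lemma 3.2 extends this bound to all of $[0,T]$.

Comparing both $u_n$ and $u_{n'}$ with $u_{nn'}$, we see that $(u_n)$ converges uniformly, at the stated rate, to some $u$. Lemma 3.2 shows that $u$ is continuous, and gives the bounds on its norm and increments.

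Let $e^n$ be the energy step function of $u_n$. The $e^n$ are bounded below by $-CW_0(x_0)$, and their integrals over $[0,T]$ are at most $CW_0(x_0)$. By Lemma 2.3, $f_t(u(t))$ is Borel and

$$f_t(u(t))\le\liminf_n e^n(t).$$

Fatou's lemma gives the bound on the energy.

It remains to verify (1.4). Fix a small $h>0$, and let $h_n$ be the largest multiple of $T/n$ not exceeding $h$. Let $G^n$ be the function given by Lemma 3.1 for the lag $h_n$ and $\tau=T$, and put $g=\liminf(G^n)^2$. By Fatou's lemma, $\int g\le ChA(h)^2W_0(x_0)$.

Let $t\in(0,T-h)$. For large $n$ we have $\ell(t)=h_n$, and $\bar e(t)$ is the integral of $e^n$ over an interval whose endpoints tend to $t$ and $t+h$. Passing to the limit in (3.1), we obtain for all $x\in\operatorname{dom}f_t$

$$\|u(t+h)-x\|^2-\|u(t)-x\|^2+2\int_t^{t+h}f_r(u(r))\,dr\le2hf_t(x)+ChA(h)^2W_t(x)+\tfrac14g(t).$$

This gives (1.4) with $\varepsilon_h=CA(h)^2$ and

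$$r_h(t)=\frac{g(t)}{8h}+\Big|f_t(u(t))-\frac1h\int_t^{t+h}f_r(u(r))\,dr\Big| ,$$

which tends to $0$ in $L^1$. $\square$

**Theorem 4.2.** *Let $f^1,f^2$ be $d$-close systems that satisfy the weak Kenmochi conditions with the same data. Let $u^a$ be the solution starting from $x^a\in\operatorname{dom}f^a_0$. Then for every $h\in(0,1]$*

$$\sup_t\|u^1(t)-u^2(t)\|\le\|x^1-x^2\|+C\Big(A(h)+\frac d{\sqrt h}\Big)\Theta^{1/2}.$$

*Proof.* If $d\le1$, apply Lemma 3.3 with both steps equal to $T/n$ and with the lag $h_n$, and let $n\to\infty$. If $d>1$, the bound on $\sup\|u^a\|$ in Theorem 4.1 suffices. $\square$

In terms of the epi-distance, these theorems take the following form.

**Corollary 4.3.** *Let $\omega\not\equiv0$ be a modulus with $\Omega(1)<\infty$.*

(a) *If a system satisfies (1.2) and $x_0\in\operatorname{dom}f_0$, then (1.1) has a unique solution $u$, and for large $n$*

$$\sup_t\|u(t)-u_n(t)\|\le C\,\Omega(T/n)\,W_0(x_0)^{1/2}.$$

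(b) *Let $f^1,f^2$ satisfy (1.2), and let $h\in(0,1]$. If $\operatorname{haus}_\rho(f^1_t,f^2_t)\le\sqrt{1+\rho}\,\omega(h)$ for all $\rho$ and $t$, then the solutions starting from $x^a\in\operatorname{dom}f^a_0$ satisfy*

$$\sup_t\|u^1(t)-u^2(t)\|\le\|x^1-x^2\|+C\,\Omega(h)\,\Theta^{1/2}.$$

*Proof.* By Lemma 2.2, the weak Kenmochi conditions hold with data $(2\omega,2\omega,0,0)$. In (b), the systems are $2\omega(h)$-close. For $h\le1$ we have

$$\omega(1)\sqrt h\le\frac{\omega(h)}{\sqrt h}\le\frac{\Omega(h)}2,\qquad\int_0^h\frac{\omega(r)}r\,dr\le\sqrt h\,\Omega(h).$$

Hence $A(h)+2\omega(h)/\sqrt h\le C\Omega(h)$. $\square$

**Example 4.4.** The weight in (2.1) accommodates motions that are not translations. Let $H=L^2(\mathbb R^p;\mathbb R^q)$, let $Z\subset\mathbb R^q$ be closed and convex with $0\in Z$, and let $D_t\subset\mathbb R^p$ be open. Put $f_t(x)=\int|\nabla x|^2$ if $x\in H^1_0(D_t)$ takes its values in $Z$, and $f_t(x)=\infty$ otherwise.

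Suppose that for $s\le t$ we have $D_s=\Psi(D_t)$, where $\Psi$ is a $C^1$ map of $\mathbb R^p$ with

$$|\Psi-\mathrm{id}|\le\omega(t-s),\qquad|D\Psi-I|\le\min[\sigma(t-s),1/2].$$

Then $\tilde x=x\circ\Psi$ satisfies (2.1), with constant multiples of $\omega$ and $\sigma$. Theorem 4.1 thus applies when the displacement of the domains is Hölder continuous in time of any order above $1/2$, and their distortion is Hölder continuous of any positive order. $\square$

## 5. OPTIMALITY

In this section $T=1$ and $H$ is infinite dimensional. We use only systems $f_t=\iota_{Z+w(t)}$, where $Z$ is a fixed closed convex set. These satisfy $\operatorname{haus}_\rho(f_s,f_t)\le\|w(t)-w(s)\|$ for all $\rho$.

An oscillation of $w$ with amplitude $\beta$ and time scale $h$ can displace the solution by about $\beta/\sqrt h$ in unit time. The next lemma shows that the effects of different scales can be made to add linearly. Its building blocks are screw lines in the sense of von Neumann and Schoenberg [11].

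**Lemma 5.1.** *Let $\beta_0,\dots,\beta_J\ge0$. There are a compact convex set $Z\ni0$ in a separable Hilbert space and a smooth path $w$ with $w(0)=0$ and*

$$\|w(t)-w(s)\|\le\sum_m\beta_m\min[1,2^m|t-s|],$$

*such that the system $\iota_{Z+w(t)}$ has a strong solution $u$ with $u(0)=0$ and*

$$\|u(t)\|\ge\frac t{26}\sum_m2^{m/2}\beta_m\qquad(0\le t\le1).$$

*Proof.* Regard $E=L^2((0,\infty),e^{-\xi}d\xi;\mathbb C)$ as a real Hilbert space, and let $\gamma(r)\in E$ be the function $\xi\mapsto e^{i\xi r}$. For $\theta\in\mathbb R$ and $\zeta\in\mathbb C$, direct integration gives

$$\|\gamma(r+\theta)-\gamma(r)\|^2=\frac{2\theta^2}{1+\theta^2},\tag{5.1}$$

$$\big\langle\gamma'(r),\zeta(\gamma(r+\theta)-\gamma(r))\big\rangle=\operatorname{Re}\big[i\bar\zeta\big((1+i\theta)^{-2}-1\big)\big]=(\operatorname{Re}\zeta)S(\theta)-(\operatorname{Im}\zeta)P(\theta),\tag{5.2}$$

where

$$S(\theta)=\frac{2\theta}{(1+\theta^2)^2},\qquad P(\theta)=\frac{3\theta^2+\theta^4}{(1+\theta^2)^2}\ge\min[1,\theta^2].$$

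We first show that

$$\sum_{l\ge0}\big|S(2^{-l}\theta)-2^{-l}S(\theta)\big|\le8P(\theta).\tag{5.3}$$

For $0<q\le1$,

$$S(q\theta)-qS(\theta)=2q\theta\big[(1+q^2\theta^2)^{-2}-(1+\theta^2)^{-2}\big].$$

If $|\theta|\le1$, the bracket lies in $[0,2\theta^2]$, so the sum in (5.3) is at most $8\theta^2$. If $|\theta|>1$, the term with $q=2^{-l}$ is at most $|S(q\theta)|\le2\min[|q\theta|,|q\theta|^{-1}]$, so the sum is at most $8$. This proves (5.3).

We may assume that $\beta_J>0$. For $0\le m\le J$, and with $a_{J+1}=0$, put

$$a_m=\frac1{26}\sum_{j=m}^J2^{j/2}\beta_j,\qquad d_m=a_m^2-a_{m+1}^2,\qquad g_m=\sum_{l=0}^m2^{-l}.$$

Define paths $u$ and $w$ in $E^{J+1}$ by their components

$$u^{(m)}(t)=a_m2^{-m/2}\gamma(2^mt),\qquad w^{(m)}(t)=(g_m+8i)\frac{d_m}{a_m}2^{-m/2}\gamma(2^mt).$$

Let $z=u-w$, and let $Z$ be the closed convex hull of $z([0,1])$, which is compact. With $\theta_m=2^m(s-t)$, formula (5.2) gives

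$$\langle u'(t),z(s)-z(t)\rangle=\sum_m\big[(a_m^2-g_md_m)S(\theta_m)+8d_mP(\theta_m)\big].$$

Substitute $a_m^2=\sum_{j\ge m}d_j$ and interchange the sums. The right side becomes

$$\sum_jd_j\Big[8P(\theta_j)+\sum_{l=0}^j\big(S(2^{-l}\theta_j)-2^{-l}S(\theta_j)\big)\Big],$$

which is nonnegative by (5.3). Hence $-u'(t)$ is normal to $Z+w(t)$ at $u(t)$, and $u$ is a strong solution.

We have $|g_m+8i|\le9$ and $d_m/a_m\le2(a_m-a_{m+1})=2^{m/2}\beta_m/13$. Since $9\sqrt2<13$, formula (5.1) yields

$$\|w^{(m)}(t)-w^{(m)}(s)\|\le\beta_m\min[1,2^m|t-s|].$$

It also yields $\|u(t)-u(0)\|\ge\|u^{(0)}(t)-u^{(0)}(0)\|\ge a_0t$. To finish, subtract $u(0)$, $w(0)$ and $z(0)$ from $u$, $w$ and $Z$ respectively. $\square$

**Theorem 5.2.** *Let $\omega\not\equiv0$ be a modulus. In each of the following cases there are a closed convex set $Z\subset H$ containing $0$ and a path $w$, with $w(0)=0$ and $\|w(t)-w(s)\|\le\omega(|t-s|)$, such that the system $\iota_{Z+w(t)}$ with $x_0=0$ behaves as stated.*

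(a) *If $\Omega(1)=\infty$, there is no solution on any interval $[0,T']$ with $0<T'\le1$, and $\|u_n(t)\|\to\infty$ for every $t\in(0,1]$.*

(b) *If $\Omega(1)<\infty$ and $h\in(0,1]$ is given, then $\sup_t\|w(t)\|\le\omega(h)$, and the solution satisfies $\|u(1)\|\ge\Omega(h)/250$.*

*Proof.* In case (a) put $h=1$. Let $\omega_h=\min[\omega,\omega(h)]$. Let $\hat\omega$ agree with $\omega_h$ at $0$ and at the points $2^{-m}$, $m\ge0$, be affine between consecutive points, and be constant on $[1,\infty)$. Then $\hat\omega$ is concave and $\omega_h/2\le\hat\omega\le\omega_h$.

Let $2^m\beta_m\ge0$ be the drop in the slope of $\hat\omega$ at $2^{-m}$. Then

$$\hat\omega(r)=\sum_{m\ge0}\beta_m\min[1,2^mr].$$

Integration against $r^{-3/2}dr$ gives

$$\sum_{m\ge0}2^{m/2}\beta_m=\frac14\int_0^\infty\frac{\hat\omega(r)}{r^{3/2}}\,dr\ge\frac{\Omega(h)}8 .$$

Every separable Hilbert space embeds isometrically in $H$. For (b), it therefore suffices to apply Lemma 5.1 to $\beta_0,\dots,\beta_J$ with $J$ large, noting that $8\cdot26<250$. By Proposition 1.2, the strong solution obtained there is the solution given by Corollary 4.3.

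For (a), split the nonnegative integers into finite blocks $I_k$ with $\sum_{m\in I_k}2^{m/2}\beta_m\ge26$. Apply Lemma 5.1 to each block, setting the other coefficients to zero. We obtain spaces $H^k$, sets $Z^k$, smooth paths $w^k$ and strong solutions $u^k$ with $\|u^k(t)\|\ge t$. In the Hilbert sum of the $H^k$, put

$$Z=\{x:x^k\in Z^k\text{ for all }k\},\qquad w=(w^k)_k .$$

Then $\|w(t)-w(s)\|\le\hat\omega(|t-s|)\le\omega(|t-s|)$.

The projection onto $Z+w(t)$ acts componentwise. The $k$th component of $u_n$ is thus the scheme for $\iota_{Z^k+w^k(t)}$. Since $w^k$ is Lipschitz, this component converges to $u^k$, by Corollary 4.3 and Proposition 1.2. Hence for $t>0$

$$\liminf_n\|u_n(t)\|^2\ge\sum_k\|u^k(t)\|^2=\infty .$$

Finally, suppose that $u$ is a solution on $[0,T']$. In (1.4), take points $x$ that differ from $u(t)$ only in the $k$th component. The other components contribute nonnegative terms to the left side, and

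$$W_t(x)\le\big(1+\sup_s\|u(s)\|^2\big)\big(1+\|x^k\|^2\big).$$

So the $k$th component of $u$ is a solution of the $k$th problem. By Proposition 1.2 it equals $u^k$. This is impossible, because $\sum_k\|u^k(t)\|^2=\infty$ for $t>0$. $\square$

In (b), the constant system $\iota_Z$ has the solution $0$ and is within $\omega(h)$ of the moving one. The bound in Corollary 4.3(b) is therefore of the exact order, for every modulus.

The failure in (a) does not depend on our definition of solution. The smooth paths $(w^1,\dots,w^k,0,\dots)$ converge uniformly to $w$, while the corresponding strong solutions have norm at least $t\sqrt k$.

Corollary 4.3(a) and Theorem 5.2(a) together give the announced characterization.

**Theorem 5.3.** *Let $H$ be infinite dimensional and let $\omega\not\equiv0$ be a modulus. The following are equivalent:*

(i) $\int_0^1\omega(r)r^{-3/2}dr<\infty$;

(ii) *problem (1.1) has a solution, necessarily unique, for every system satisfying (1.2) and every $x_0\in\operatorname{dom}f_0$;*

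(iii) *for every such system and initial point, the schemes $u_n$ converge uniformly.*

**Remark 5.4.** For $\omega(r)=r^\alpha$ with $0<\alpha\le1$, the criterion reads $\alpha>1/2$. A perturbation of size $d\le1$ that stays within the class (1.2) then moves the solution by $O(d^{\,1-1/(2\alpha)})$, and this exponent is optimal. For $\alpha=1$ it is the square root familiar from [10] and [3, Theorem 5.2].

If $\omega(r)=\sqrt r\,|\log r|^{-\kappa}$ near $0$, the criterion reads $\kappa>1$. The square condition $\int_0^1\omega(r)^2r^{-2}dr<\infty$, which Young's theory of integration might suggest, holds as soon as $\kappa>1/2$. It is therefore not sufficient.

We make no claim of optimality for the condition on $\sigma$ in §2, for the growth factor $\sqrt{1+\rho}$, or in a space of fixed finite dimension.

**Remark 5.5.** There is no counterpart of these results for general maximal monotone operators and the graph distance of [3, §5]. Suppose that $\omega(r)/r\to\infty$ as $r\downarrow0$. Choose $\xi_k>0$, $k\ge1$, so large that $\min[r,2/\xi_k]\le2^{-k}\omega(r)$ for all $r$. On complex $\ell^2$, put

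$$(Bx)_k=-i\xi_kx_k,\qquad w_k(t)=(e^{i\xi_kt}-1)/\xi_k .$$

The graphs of the maximal monotone operators $B(\cdot+w(t))$ move with modulus $\omega$. Yet the equation $u'+B(u+w)=0$, $u(0)=0$, forces $(u+w)_k(t)=ite^{i\xi_kt}$, which is not square summable for $t>0$. Thus the passage from Lipschitz moduli to the threshold of Theorem 5.3 depends on the variational structure.
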